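# A SHORT PROOF OF BALL CONVERGENCE FOR A NINTH ORDER NEWTON-TYPE METHOD IN A BANACH SPACE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Argyros and George obtained a convergence ball, four error bounds and a uniqueness ball for a four-step Newton-type method. They assumed that the Fréchet derivative is invertible at the solution and satisfies Lipschitz, center-Lipschitz and boundedness conditions. We derive their theorem, with the same radii and bounds, from a single integral inequality. The method is a two-step method applied twice, and its error functions factor accordingly. The proof does not use the boundedness condition. It also gives the radius in closed form and convergence of order at least nine.

*2020 Mathematics Subject Classification:* 65J15, 47J25, 49M15.

*Keywords:* Local convergence, radius of convergence, two-step Newton method, Lipschitz condition, Banach space.

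## 1. Introduction

Let $X$ and $Y$ be Banach spaces and let $F:D\subseteq X\to Y$ be Fréchet-differentiable. This note deals with the iterative computation of a solution $x^*$ of

$$F(x)=0. \tag{1.1}$$

A semi-local theorem for such an iteration starts from data at the initial point. A local theorem, the kind considered here, starts from data at $x^*$ and produces a ball of admissible initial points.

Given $x_0$, consider for $n=0,1,2,\dots$ the method

$$\begin{aligned}
y_n&=x_n-F'(x_n)^{-1}F(x_n),\\
z_n&=y_n-F'(x_n)^{-1}F(y_n),\\
w_n&=z_n-F'(z_n)^{-1}F(z_n),\\
x_{n+1}&=w_n-F'(z_n)^{-1}F(w_n).
\end{aligned} \tag{1.2}$$

According to [1], Liao, Li, Wu and Hou [5] showed that (1.2) has order nine in $\mathbb R^m$, using derivatives up to the ninth. Argyros and George [1, Theorem 2.1] proved a ball convergence theorem in Banach spaces under conditions on $F'$ alone. Theirs is the only earlier proof of that theorem known to us. It locates three auxiliary zeros and treats the four substeps in turn, two through a Lipschitz condition and two through a bound on $F'$. It then inverts an averaged derivative to obtain uniqueness.

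Our starting point is that (1.2) repeats itself. Put

$$N(u)=u-F'(u)^{-1}F(u),\qquad P(u)=N(u)-F'(u)^{-1}F(N(u)). \tag{1.3}$$

Then

$$y_n=N(x_n),\qquad z_n=P(x_n),\qquad w_n=N(z_n),\qquad x_{n+1}=P(z_n). \tag{1.4}$$

The map $P$ is the two-step method of Traub [11] and of Potra and Pták [9]. Its local and semi-local convergence under Lipschitz-type conditions was studied by Magreñán Ruiz and Argyros [7]; see also [2, 6, 10].

The tools we use are classical. The integral estimate for a step with a frozen derivative, and the cubic convergence of $P$ that follows from it, belong to the standard theory of the chord and Shamanskii methods [4, Chapter 5], [8, Chapter 10]. The multiplication of orders under composition is in [11]. The normalization of the derivative to the identity is also standard; see, for example, [3].

What we add is the reduction of the theorem of [1], with its exact constants, to that one estimate. The last error function of [1] is the cube of the second, so its radius is determined by the first two substeps. Inside this radius the frozen-derivative estimate already implies the bounds that [1] obtains from the boundedness of $F'$. Thus one inequality handles both kinds of substep, and it gives uniqueness as well. The only outside facts needed are the fundamental theorem of calculus and the Banach lemma: a bounded operator $A$ on $X$ with $\|A-I\|\le q<1$ is invertible, and $\|A^{-1}\|\le 1/(1-q)$.

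Two points in the printed statement of [1] need correction. Its condition (2.8) has $F(x)-F(y)$ where its proof uses $F'(x)-F'(y)$. We restore the primes, since the statement is false without them (Example 3.3). Also, its strict error inequalities require $x_n\ne x^*$.

Section 2 contains the theorem, its proof and some consequences. Section 3 contains examples.

## 2. Local convergence analysis

Fix $L_0>0$, $L>0$ and $M\ge1$. The error functions of [1] are given on $[0,1/L_0)$ by

$$g_1(t)=\frac{Lt}{2(1-L_0t)},\qquad g_2(t)=\Big(1+\frac{M}{1-L_0t}\Big)g_1(t),$$

$$g_3(t)=\frac{Lg_2(t)^2\,t}{2(1-L_0t)},\qquad g_4(t)=\Big(1+\frac{M}{1-L_0t}\Big)g_3(t),$$

and its radius $r$ is the least positive solution of $g_4(t)=1$. These definitions say that

$$g_3=g_1g_2^2,\qquad g_4=g_2^3. \tag{2.1}$$

The function $g_2$ is continuous and increases strictly from $0$ to $\infty$. So $r$ is the unique solution of $g_2(t)=1$ and, as $M\ge1$,

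$$0\le 2g_1(t)\le g_2(t)<1\qquad(0\le t<r). \tag{2.2}$$

We write $U(x,\rho)$ for the open ball with center $x$ and radius $\rho$, and $\bar U(x,\rho)$ for the closed ball.

**Theorem 2.1.** *Let $F:D\subseteq X\to Y$ be Fréchet-differentiable, and let $x^*\in D$ be a zero of $F$ at which $F'(x^*)$ has a bounded inverse. With $L_0,L,M,r$ as above, assume that $\bar U(x^*,r)\subseteq D$ and that, for all $x,y\in D$,*

$$\|F'(x^*)^{-1}(F'(x)-F'(x^*))\|\le L_0\|x-x^*\|, \tag{2.3}$$

$$\|F'(x^*)^{-1}(F'(x)-F'(y))\|\le L\|x-y\|. \tag{2.4}$$

*Then, for every $x_0\in U(x^*,r)$, all the points in (1.2) are defined and lie in $U(x^*,r)$, and $x_n\to x^*$. With $e_n=\|x_n-x^*\|$,*

$$\begin{aligned}
\|y_n-x^*\|&\le g_1(e_n)e_n, &\qquad \|z_n-x^*\|&\le g_2(e_n)e_n,\\
\|w_n-x^*\|&\le g_3(e_n)e_n, &\qquad \|x_{n+1}-x^*\|&\le g_4(e_n)e_n,
\end{aligned} \tag{2.5}$$

*and each right-hand side is strictly less than $e_n$ unless $x_n=x^*$. Finally, if $0<T<2/L_0$ and $\bar U(x^*,T)\subseteq D$, then $F$ has no zero in $\bar U(x^*,T)$ other than $x^*$.*

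*Proof.* Replacing $F$ by $x\mapsto F'(x^*)^{-1}F(x^*+x)$ translates the iterates by $-x^*$ and preserves the hypotheses. So assume that $x^*=0$ and $F'(0)=I$. If $D$ contains the segment from $0$ to $v$, then $F(v)=\int_0^1F'(\theta v)v\,d\theta$, since $F'$ is continuous by (2.4). Hence, for $u\in D$,

$$\|F'(u)v-F(v)\|\le\|v\|\int_0^1\|F'(u)-F'(\theta v)\|\,d\theta. \tag{2.6}$$

Fix $t\in(0,r)$ and put $a=g_1(t)/t$ and $b=g_2(t)/t$. By (2.2), $2a\le b$ and $bt<1$. Let $\|u\|\le t$. By (2.3) and the Banach lemma, $F'(u)$ is invertible and $\|F'(u)^{-1}\|\le 1/(1-L_0t)=2a/L$. So (2.6) and (2.4) give

$$\|v-F'(u)^{-1}F(v)\|\le 2a\|v\|\int_0^1\|u-\theta v\|\,d\theta\qquad(\|v\|\le t).$$

For $v=u$ the integral equals $\frac12\|u\|$, whence

$$\|N(u)\|\le a\|u\|^2\le\|u\|. \tag{2.7}$$

We may therefore take $v=N(u)$. The integral is then at most $\frac32\|u\|$. Since $3a^2\|u\|\le b^2t\le b$, we get

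$$\|P(u)\|\le 3a^2\|u\|^3\le b\|u\|^2. \tag{2.8}$$

Now suppose that $e_n<r$. If $e_n=0$, all later points are $0$ and there is nothing to prove. Otherwise take $t=e_n$, and apply (2.7) and (2.8) first to $u=x_n$ and then to $u=z_n$. By (1.4),

$$\|y_n\|\le at^2,\qquad \|z_n\|\le bt^2<t,\qquad \|w_n\|\le ab^2t^4,\qquad \|x_{n+1}\|\le b^3t^4.$$

By (2.1) these are exactly the bounds (2.5), and each is less than $t$ because $at\le bt<1$. By induction, all the points are defined and lie in $U(0,r)$, and $e_n\le e_0$. Since $g_4$ is increasing and $g_4(e_0)<1$, we have $e_n\le g_4(e_0)^ne_0\to0$.

For uniqueness, let $F(v)=0$ with $\|v\|\le T$. Then (2.6) with $u=0$, together with (2.3), gives

$$\|v\|\le\frac{L_0}{2}\|v\|^2\le\frac{L_0T}{2}\|v\|.$$

As $L_0T<2$, this forces $v=0$. $\square$

**Remark 2.2.** (1) The theorem in [1] assumes in addition that $\|F'(x^*)^{-1}F'(x)\|\le M$ on $D$. We used only $M\ge1$. Thus $M$ is a free parameter, and $M=1$ gives the largest radius and the smallest bounds, provided that the corresponding ball lies in $D$.

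(2) The equation $g_2(t)=1$ reduces to

$$L_0(2L_0+L)t^2-\big(4L_0+(1+M)L\big)t+2=0.$$

The left side is positive at $0$ and equals $-ML/L_0$ at $1/L_0$. So $r$ is the smaller root:

$$r=\frac{4}{4L_0+(1+M)L+\sqrt{(1+M)^2L^2+8ML_0L}}. \tag{2.9}$$

(3) The last bound in (2.5) is only of order four in $e_n$. Using the cubic bound in (2.8) twice gives instead $e_{n+1}\le3a^2(3a^2e_n^3)^3=81a^8e_n^9$. Here $a\le g_1(r)/r\le 1/(2r)$, because $g_1(t)/t$ is increasing and $2g_1(r)\le g_2(r)=1$. Therefore, under the hypotheses of Theorem 2.1,

$$\frac{e_{n+1}}{r}\le\Big(\frac{e_n}{r}\Big)^9,\qquad e_n\le r\Big(\frac{e_0}{r}\Big)^{9^n}. \tag{2.10}$$

So the order is at least nine, with no derivative beyond the first.

## 3. Numerical examples

The examples illustrate the order, the radius and the corrected hypothesis. The proof of Theorem 2.1 does not depend on them.

**Example 3.1.** Let $X=Y=D=\mathbb R$, $F(x)=x+x|x|$ and $x^*=0$. Then $F'(x)=1+2|x|$, so $L_0=L=2$, while $F''(0)$ does not exist. With $M=1$, formula (2.9) gives $r=1/(3+\sqrt3)\approx0.2113$. For $x>0$,

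$$N(x)=\frac{x^2}{1+2x},\qquad P(x)=\frac{x^3(2+3x)}{(1+2x)^3}.$$

Hence $x_{n+1}/x_n^9\to16$ whenever $0<x_0<r$, and the order nine in (2.10) cannot be raised.

**Example 3.2.** We recompute the radii for two examples from [1]. In both, $D=\bar U(0,1)$ and $x^*=0$. The first is

$$F(x,y,z)=\Big(e^x-1,\ \frac{e-1}{2}y^2+y,\ z\Big)^T$$

on $\mathbb R^3$. The second is

$$F(\varphi)(x)=\varphi(x)-5\int_0^1x\theta\,\varphi(\theta)^3\,d\theta$$

on $C[0,1]$ with the maximum norm. Table 1 lists the constants from [1] and the radii given by (2.9).

**Table 1.** Radii for method (1.2), rounded to four decimals.

| Space | $L_0$ | $L$ | $r$ for $M=2$ | $r$ for $M=1$ |
|---|---|---|---|---|
| $\mathbb R^3$ | $e-1$ | $e$ | 0.1486 | 0.1952 |
| $C[0,1]$ | 7.5 | 15 | 0.0292 | 0.0391 |

The values for $M=2$ agree with the zeros $r_2$ of $g_2-1$ in [1, Tables 1 and 3]. Those tables list $r=0.0003$ and $r=0.3167$ for the four-step method. By (2.1), these entries should equal $r_2$.

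**Example 3.3.** The primes in (2.4) cannot be omitted. Let $F(x)=x+5x^2$ on $D=[-\frac1{10},\frac1{10}]$, with $x^*=0$. Then $F'(0)=1$, condition (2.3) holds with $L_0=10$, and on $D$ we have $|F'|\le2$ and $|F(x)-F(y)|\le2|x-y|$. Since $r<1/L_0$, all the hypotheses as printed in [1] hold with $L=M=2$.

For these constants $g_1(\frac1{20})=\frac1{10}$ and $g_2(\frac1{20})=\frac12$, so $x_0=-\frac1{20}$ lies in $U(0,r)$. However,

$$y_0=\frac1{40}>\frac1{200}=g_1(|x_0|)\,|x_0|,$$

and the first bound in (2.5) fails.

## References

[1] I.K. Argyros and S. George, *Ball convergence for a ninth order Newton-type method from quadrature and Adomian formulae in a Banach space*, Nonlinear Funct. Anal. Appl., **20**(4) (2015), 595–608.

[2] I.K. Argyros and S. George, *On the complexity of extending the convergence region for Traub's method*, J. Complexity, **56** (2020), 101423.

[3] O.P. Ferreira and B.F. Svaiter, *Kantorovich's theorem on Newton's method*, arXiv:1209.5704.

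[4] C.T. Kelley, *Iterative Methods for Linear and Nonlinear Equations*, SIAM, Philadelphia, 1995.

[5] Y. Liao, X. Li, Z. Wu and L. Hou, *A ninth-order Newton-type method to solve systems of nonlinear equations*, manuscript, as cited in [1].

[6] Y. Ling and J. Liang, *Semilocal convergence analysis for two-step Newton method under generalized Lipschitz conditions in Banach spaces*, arXiv:1810.12533.

[7] Á.A. Magreñán Ruiz and I.K. Argyros, *Two-step Newton methods*, J. Complexity, **30**(4) (2014), 533–553.

[8] J.M. Ortega and W.C. Rheinboldt, *Iterative Solution of Nonlinear Equations in Several Variables*, Academic Press, New York, 1970.

[9] F.A. Potra and V. Pták, *Nondiscrete Induction and Iterative Processes*, Research Notes in Mathematics, **103**, Pitman, Boston, 1984.

[10] D. Sharma, S.K. Sunanda and S.K. Parhi, *Convergence of Traub's iteration under ω continuity condition in Banach spaces*, Izv. Vyssh. Uchebn. Zaved. Mat., (2021), no. 9, 61–79.

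[11] J.F. Traub, *Iterative Methods for the Solution of Equations*, Prentice-Hall, Englewood Cliffs, 1964.
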